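# Balancing Creativity and Reality at Prediction Time Takes $\Theta(\log^* n)$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha, Song and Zhou model the balance between reality and creativity in a language model by a single loss: the squared distance to a ground-truth distribution, with weight $1-\gamma$, minus the entropy, with weight $\gamma$. Their algorithm trains one model for each $\gamma$.

We ask what it costs to set $\gamma$ at prediction time instead. We are given a black box for the ground-truth distribution on $n$ responses, and we must produce one sample from the distribution that minimizes the loss.

In the worst case over $\gamma$, the optimal expected number of queries is $\Theta(\log^* n)$ for an exact sample, and $\Theta(\log^*\min\{n,1/\epsilon\})$ for total variation error $\epsilon$. Here $\log^*$ is the iterated logarithm. We also determine the complexity at every individual $\gamma\ge 1/(n+1)$.

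## 1 Introduction

A large language model is asked for precise answers at some times and for varied ones at others. Sinha, Song and Zhou [SSZ23] describe this tension by the loss

$$L(x)=(1-\gamma)\cdot\tfrac12\|f(x)-b\|_2^2+\gamma\cdot\langle f(x),\log f(x)\rangle+\tfrac12\|WAx\|_2^2,$$

where $f(x)$ is the softmax of $Ax$ and $b$ is the ground truth. They observe that chat products let the user pick the balance during prediction, and they show how to build the balance into training.

We go in the opposite direction. Suppose that only the precise model $b$ is available. Can we serve every $\gamma$ from it, with no further training and no loss of optimality?

If all $n$ entries of $b$ can be read, this is a small convex program. The question has content when $n$ counts complete responses. We can then generate a response or score one, but we cannot list them all. The obstacle is that the optimal probability of each response depends on a Lagrange multiplier, and the multiplier depends on all of $b$.

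**Definition 1.1** (Informal version of Definition 4.2). Let $p_\gamma$ be the distribution that minimizes $(1-\gamma)\cdot L_{\rm reality}+\gamma\cdot L_{\rm creativity}$. The task is to output one sample from $p_\gamma$, using as few queries to $b$ as possible.

### 1.1 Our Result

**Theorem 1.2** (Informal version of Theorem 7.1). *For every $\gamma$ and $b$, an exact sample from $p_\gamma$ can be drawn with $O(\log^* n)$ expected queries. For total variation error $\epsilon$, the bound is $O(\log^*\min\{n,1/\epsilon\})$. At $\gamma=1/(n+1)$, no algorithm improves either bound by more than a constant factor.*

The theorem needs no ridge term, norm bound or starting point. For $\gamma\ge(\log\log n)/n$, the formal version gives an exact sample in $O(1)$ expected queries. The lower bound shows that no constant works for all $\gamma$.

The squared loss matters here. With $\mathrm{KL}(p\|b)$ in its place, the minimizer is the tempered distribution proportional to $b^{1-\gamma}$. At $\gamma=1/2$, a standard hidden-set example then forces $\Omega(\sqrt n)$ queries: give mass $1/n$ to each of $\sqrt n$ random responses, and the remaining mass to one known response.

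**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 formulates the problem. Section 5 outlines the proofs, and Section 6 states the two main lemmas. Section 7 gives the formal theorem, and Section 8 concludes. The full proofs are in the appendix.

## 2 Related Work

**Softmax regression.** The reality loss comes from [DLS23], and the entropy term was added in [SSZ23]. Both papers use Newton's method, which reads the whole input and is analyzed under a large ridge term and a warm start.

**Decoding as optimization.** Several works derive decoding rules from regularized problems on the simplex [NMW+25, JTZB26, BMS26]. They treat one token at a time with the full score vector in hand, so the multiplier can be computed numerically.

**Sampling with black-box access.** Our oracles form the dual access model of [CR14]. Approximate rejection sampling is analyzed in [BP23], and exact temperature sampling from samples alone appears in [SLMZ25]. The closest work is [HBL+25], which samples a $\chi^2$-regularized policy with an implicit multiplier. It estimates the multiplier from samples, so its output is approximate. For $p_\gamma$, we know of no earlier exact sampler that avoids reading all of $b$, and of no earlier lower bound.

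**Bernoulli factories.** Simulating new coins from coins of unknown bias is studied in [KO94, NP05]. We borrow Poisson coins [BPR06], races [DHKN17], the linear factory of [Hub16], and the practice of verifying a recursive sampler through its fixed-point equation [Hub19]. Our recursion evaluates a game on a Galton–Watson tree, as in [HM21]. Lemma A.2 is the usual Laplace transform computation for continuous-state branching processes [Lam67]. Related representations of Lambert's function are in [Pak11].

## 3 Preliminary

**Basic notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $z_+=\max\{z,0\}$. The probability simplex is $\Delta_n$, and $d_{\rm TV}$ is total variation distance. Logarithms are natural. All constants hidden in $O(\cdot)$ are absolute.

**Iterated logarithm.** We set $\log^*z=0$ for $z\le1$, and $\log^*z=1+\log^*(\log z)$ otherwise. For $y,z\ge1$ we have $\log^*(yz)\le\max\{\log^*y,\log^*z\}+O(1)$.

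**Queries.** A sample query returns $(i,b_i)$ with $i\sim b$. An evaluation query takes $i$ and returns $b_i$. Only queries are counted. Private randomness and real arithmetic are free.

**Coins.** A $q$-coin shows heads with probability $q$. Every subroutine call uses fresh queries and fresh randomness, so expected costs compose by Wald's identity.

## 4 Mathematical Formulation of Prediction-Time Balancing

Section 4.1 defines the sampling problem. Section 4.2 reduces it to one coin toss.

### 4.1 The Balanced Distribution

**Definition 4.1.** For $b\in\Delta_n$ and $\gamma\in(0,1)$, let $p_\gamma$ be the unique minimizer over $p\in\Delta_n$ of

$$\mathcal L_\gamma(p):=(1-\gamma)\cdot\tfrac12\|p-b\|_2^2+\gamma\cdot\langle p,\log p\rangle .$$

Put $\tau:=\gamma/(1-\gamma)$ and $N:=n\tau$.

For all $A$, $W$ and $x$ we have $L(x)\ge\mathcal L_\gamma(p_\gamma)$, and equality is attained when $A=I_n$ and $W=0$. So $p_\gamma$ is at least as good as any model trained on $L$.

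**Definition 4.2** (Formal version of Definition 1.1). An $\epsilon$-sampler knows $n$, $\gamma$ and $\epsilon$. For every $b\in\Delta_n$, its output law is within total variation distance $\epsilon$ of $p_\gamma$. Let $\mathsf Q(n,\gamma,\epsilon)$ be the infimum, over $\epsilon$-samplers, of the expected number of queries on the worst $b$.

### 4.2 The Keep-or-Replace Rule

**Definition 4.3** (Functions $\phi$, $D$ and $\sigma$). For $v>0$ and $\beta\ge0$, let $\phi_\beta(v)$ be the positive solution of

$$\phi+\log\phi=v+\log v+\beta.$$

For $\beta>0$, put

$$D_\beta(v):=\frac1\beta\log\frac{\phi_\beta(v)}{v},\qquad \sigma_\beta(v):=-v\,D_\beta'(v).$$

**Definition 4.4** (Replacement probability). Fix a cap $B\in[1/N,\infty]$. For $i\sim b$, put

$$\beta:=\min\{b_i/\tau,B\},\qquad Y:=\frac1{1+\beta},\qquad \mu:=\mathbb E[Y],\qquad \Phi(\lambda):=\mathbb E[D_\beta(\lambda/N)].$$

Let $\pi$ be the solution of $\pi=\Phi(\pi)$.

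By Lemma A.2, $\Phi$ is continuous and decreasing with values in $(0,1)$. Hence $\pi$ exists and is unique.

**Definition 4.5** (Keep or replace). Draw $i\sim b$. With probability $D_\beta(\pi/N)$, output a uniform element of $[n]$. Otherwise output $i$. Let $q_B$ be the law of the output.

Lemma B.1 shows that $q_\infty=p_\gamma$. A finite cap is used only for approximate sampling.

## 5 Technique Overview

**One coin.** The function $D_\beta$ is a Laplace transform. So one query produces a random length $X$ such that $\Phi(\lambda)=\mathbb E[e^{-\lambda X}]$, and the response should be replaced with probability $e^{-\pi X}$. This is the probability that a Poisson process of the unknown rate $\pi$ has no point in $[0,X]$.

**Long intervals.** The length $X$ can be exponential in $\beta$, and $\pi$ can be tiny, so we cannot afford to wait for a point. We use the bound $\pi\ge\mu/2$ and first toss an $e^{-\mu X/4}$-coin. We arrange this toss so that a single query with $Y$ well above $1/X$ usually settles it. Its average cost is an explicit integral, to which each interval $[t,e^t]$ contributes $O(1)$. This is the source of $\log^*$.

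**The fixed point.** Twenty damped iterations of $\Phi$, carried out on Poisson variables, trap $\pi$ in a narrow interval. The slope of $\Phi$ there is at most $5/6$ in absolute value, for all $b$ and $\gamma$. A subcritical branching recursion then supplies the remaining part of $\pi$ exactly.

**Lower bound.** Take classes of responses whose values of $\beta$ grow like a tower. If the class with the smallest $\beta$ is very rare, then $p_\gamma$ removes most of its mass. So a sampler can seldom output a response that is the only one it has seen at or below its own level. When all the classes are reasonably common, each must nevertheless be output. Waiting for a second witness costs $\Omega(1)$ expected queries per class, and about $\log^*n$ classes fit.

## 6 Properties of the Replacement Probability

Put $R:=n$ if $B=\infty$, and $R:=1+B$ otherwise. Our cost parameter is

$$K:=1+(\log^*R-\log^*N)_+ .$$

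**Lemma 6.1** (Informal version of Lemma D.1). *An $e^{-\mu X/4}$-coin costs $O(K)$ queries on average over $X$.*

**Lemma 6.2** (Informal version of Lemma E.4). *A $\mathrm{Poisson}(\pi)$ variable can be generated exactly with $O(K)$ expected queries.*

## 7 Query Complexity

**Theorem 7.1** (Formal version of Theorem 1.2). *There are absolute constants $c,C>0$ for which the following is true. Suppose that*

- *$n\ge2$, $\gamma\in(0,1)$ and $\epsilon\in[0,1/2]$;*
- *$N=n\gamma/(1-\gamma)$ and $M=\min\{n,1/\epsilon\}$, where $1/0=\infty$.*

*Then:*

- *Part 1. $\mathsf Q(n,\gamma,\epsilon)\le C\,(1+(\log^*M-\log^*N)_+)$, and sample queries alone achieve this.*
- *Part 2. If $\gamma\ge1/(n+1)$, then $\mathsf Q(n,\gamma,\epsilon)\ge c\,(\log^*M-\log^*N)-C$.*

## 8 Conclusion

Given query access to the precise model, the optimum of the creativity–reality loss can be sampled at prediction time for every $\gamma$. The worst-case cost is unbounded and grows as the iterated logarithm.

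The result concerns expected query counts. Our constants are large, and we do not bound the arithmetic between queries. For $\gamma<1/(n+1)$ we prove the upper bound, but we do not claim that it is tight at each such $\gamma$.

# Appendix

**Roadmap.** Appendix A collects scalar facts. Appendix B justifies the keep-or-replace rule, and Appendix C bounds the slope of $\Phi$. Appendix D analyzes the test for long intervals, and Appendix E simulates the fixed point. Appendix F proves the lower bound. Appendix G assembles the theorem.

## A Preliminary

**Fact A.1.** *Let $\beta,v>0$ and $\phi=\phi_\beta(v)$.*

- *Part 1. $v\le\phi\le\min\{v+\beta,ve^\beta\}$ and $\phi=v+\beta(1-D_\beta(v))$.*
- *Part 2. $D_\beta(v)=\frac1\beta\int_0^\beta\frac{dt}{1+\phi_t(v)}$, and this is nonincreasing in $\beta$.*
- *Part 3. $\frac1{(1+v)(1+\beta)}\le D_\beta(v)\le\frac1{1+v}$ and $D_\beta(v)\le\frac{\log(1+\beta/v)}\beta\le(\beta v)^{-1/2}$.*
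- *Part 4. $0\le\sigma_\beta(v)\le\frac1{1+\beta}\min\{1,2ve^\beta\}$.*
- *Part 5. If $v\le3$, then $\sigma_\beta(v)\le\frac34D_\beta(v)$.*

*Proof.* **Parts 1, 2 and 3.** The numbers $\phi-v$ and $\log(\phi/v)$ have the same sign and sum to $\beta$, which gives Part 1. Differentiating the defining equation gives $\partial_\beta\log\phi=1/(1+\phi)$, which gives Part 2. Part 3 follows from these two parts and $\log(1+z)\le\sqrt z$.

**Part 4.** Differentiating in $v$ gives $v\,\partial_v\log\phi=(1+v)/(1+\phi)$. Therefore

$$\sigma_\beta(v)=\frac{\phi-v}{\beta(1+\phi)}.$$

With $d=\phi-v\le\beta$, we have $\frac d{1+\phi}\le\frac d{1+d}\le\frac\beta{1+\beta}$. This is the first bound. The second follows from $d\le v(e^\beta-1)$ and $(e^\beta-1)(1+\beta)/\beta\le2e^\beta$.

**Part 5.** We have

$$\frac{\sigma_\beta(v)}{D_\beta(v)}=\frac{\phi-v}{(1+\phi)\log(\phi/v)}\le\frac{\phi+v}{2(1+\phi)}\le\frac34 .$$

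The second step bounds the logarithmic mean by the arithmetic mean. The last step uses $2v\le3+\phi$. ∎

**Lemma A.2** (Laplace representation). *For each $\beta>0$ there is a positive random variable $S_\beta$, which can be generated without queries, such that $D_\beta(v)=\mathbb E[e^{-vS_\beta}]$ for all $v>0$.*

*Proof.* Let $Z_t$ be the Markov process that, in state $z$, jumps at rate $z$ by an independent $\mathrm{Exp}(1)$ amount. Its state grows linearly in the number of jumps, so it does not explode.

The function $F(t,z)=e^{-z\phi_t(v)}$ is bounded, has $F(0,z)=e^{-vz}$, and satisfies

$$\partial_tF=-\frac{z\,\phi_t(v)}{1+\phi_t(v)}F=z\int_0^\infty\big(F(t,z+s)-F(t,z)\big)e^{-s}\,ds .$$

This is the backward equation, whose bounded solution is unique for a nonexplosive process. Hence $F(t,z)=\mathbb E[e^{-vZ_t}\mid Z_0=z]$.

Starting from $Z_0\sim\mathrm{Exp}(1)$ gives $\mathbb E[e^{-vZ_t}]=1/(1+\phi_t(v))$. Take $S_\beta=Z_{U\beta}$ with $U$ independent and uniform on $[0,1]$, and apply Part 2 of Fact A.1. ∎

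A *fresh length* is $X:=S_\beta/N$, where $\beta$ comes from a new sample query. Thus

$$\Phi(\lambda)=\mathbb E[e^{-\lambda X}],\qquad |\Phi'(\lambda)|=\mathbb E[Xe^{-\lambda X}]=\frac{\mathbb E[\sigma_\beta(\lambda/N)]}{\lambda}.\tag{1}$$

**Lemma A.3** (Theorem 1 in [Hub16], with multiplier 2). *Let $\eta\in(0,1)$ be known, and let $q$ be unknown with $2q\le1-\eta$. A $2q$-coin can be simulated exactly from at most $19/\eta$ independent $q$-coins in expectation.*

## B Correctness of the Keep-or-Replace Rule

**Lemma B.1.** *For every $b$ and $\gamma$:*

- *Part 1. With $B=\infty$, we have $q_\infty=p_\gamma$ and $(p_\gamma)_i=\tau\,\phi_{b_i/\tau}(\pi/N)$.*
- *Part 2. $d_{\rm TV}(q_B,p_\gamma)\le2(N/B)^{1/3}$.*
- *Part 3. $d_{\rm TV}(b,p_\gamma)\le\sqrt N$.*

*Proof.* **Part 1.** Put $v=\pi/N$ and $\beta_i=b_i/\tau$. The total probability of replacement is $\Phi(\pi)=\pi$. By Part 1 of Fact A.1,

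$$(q_\infty)_i=b_i(1-D_{\beta_i}(v))+\pi/n=\tau\phi_{\beta_i}(v),$$

where the first term is read as $0$ if $b_i=0$. So $(q_\infty)_i-b_i+\tau\log(q_\infty)_i$ does not depend on $i$. This is the optimality condition for the strictly convex function $\mathcal L_\gamma$ on $\Delta_n$.

**Part 2.** Indicate the cap by a subscript. Part 2 of Fact A.1 gives $\Phi_B\ge\Phi_\infty$, so $\pi_B\ge\pi_\infty$. Put $\eta=\Phi_B(\pi_B)-\Phi_\infty(\pi_B)$.

Couple the two rules through the same $i$. Change first the cap and then the argument. Each change moves all the replacement probabilities in one direction, so

$$d_{\rm TV}(q_B,q_\infty)\le\eta+\big(\Phi_\infty(\pi_\infty)-\Phi_\infty(\pi_B)\big)=2\eta+\pi_\infty-\pi_B\le2\eta .$$

We have $\eta\le\pi_B$, and also $\eta\le D_B(\pi_B/N)\le(N/(B\pi_B))^{1/2}$. Together these give $\eta^3\le N/B$.

**Part 3.** Take $B=\infty$. The distance is at most $\pi$, and $\pi=\Phi(\pi)\le N/\pi$ by Part 3 of Fact A.1. ∎

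## C The Fixed Point Is Stable

**Lemma C.1.** *For every $b$, $\gamma$ and $B\ge1/N$:*

- *Part 1. $\mu\le N+1/B\le2N$ and $\pi\ge\mu/2$.*
- *Part 2. $|\Phi'(\lambda)|\le\mu/\lambda$ for all $\lambda>0$.*
- *Part 3. $|\Phi'(\lambda)|\le5/6$ for all $\lambda\ge0.98\pi$.*

*Proof.* **Part 1.** Since $Y\le\tau/b_i+1/B$, averaging over $i\sim b$ gives $\mu\le n\tau+1/B$. If $\pi\le N$, Part 3 of Fact A.1 gives $\pi\ge\mu/(1+\pi/N)\ge\mu/2$. Otherwise $\pi>N\ge\mu/2$.

**Part 2.** Combine (1) with Part 4 of Fact A.1.

**Part 3.** If $\lambda\ge3N$, Parts 1 and 2 give the bound $2/3$. Otherwise, (1) and Part 5 of Fact A.1 give $|\Phi'(\lambda)|\le\frac34\Phi(\lambda)/\lambda$.

By Parts 1 and 2, $|\Phi'|\le4$ on $[0.98\pi,\pi]$. So $\Phi(\lambda)\le\Phi(0.98\pi)\le1.08\pi$. Finally, $\frac34\cdot\frac{1.08}{0.98}<\frac56$. ∎

## D Testing a Long Interval

The procedure $\mathrm{Test}(x)$ runs a rate-one Poisson clock on $[0,x]$. When the clock rings at time $t$, it makes a sample query and computes an independent copy $Y'$ of $Y$. If $t\le xY'$, it stops and returns tails. If it reaches time $x$, it returns heads.

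**Lemma D.1.** *The procedure has the following properties.*

- *Part 1. $\mathrm{Test}(x)$ is an $e^{-\mu x}$-coin.*
- *Part 2. For a fresh length $X$, $\mathrm{Test}(X/4)$ makes $O(K)$ queries in expectation.*

*Proof.* **Part 1.** The rings that would stop the procedure form a Poisson process with intensity $\Pr[xY\ge t]$. So the procedure is still running at time $t\le x$ with probability $\exp(-\mathbb E\min\{t,xY\})$. At $t=x$ this equals $e^{-\mu x}$, because $Y\le1$.

**Part 2.** *Step 1: an exact formula.* Put

$$h(u):=\mathbb E\min\{1,e^uY\},\qquad u\ge0 .$$

This function is nondecreasing and $h(0)=\mu$. For fixed $x$, the expected number of queries is

$$\int_0^x\exp(-\mathbb E\min\{t,xY\})\,dt=\int_0^\infty xe^{-u}\exp\big(-xe^{-u}h(u)\big)\,du,$$

by the substitution $t=xe^{-u}$. Set $x=X/4$ and average using (1). The expected cost is

$$I=\int_0^\infty\frac{\mathbb E[\sigma_\beta(v(u))]}{h(u)}\,du,\qquad v(u):=\frac{e^{-u}h(u)}{4N}.$$

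*Step 2: discarding small $\beta$.* Let $\bar N=\max\{N,1\}$. We apply Part 4 of Fact A.1 in two cases.

If $h(u)\ge\mu e^{u/2}$, the integrand is at most $\mu/h(u)\le e^{-u/2}$.

Otherwise, $\mu\le\min\{1,2N\}$ gives $2v(u)\le e^{-u/2}/\bar N$. Hence

$$\sigma_\beta(v(u))\le Y\min\{1,e^{\beta-u/2}/\bar N\}\le Ye^{-u/4}+Y\,\mathbf 1\{\beta\ge u/4+\log\bar N\}.$$

Since $h\ge\mu$, the two cases together give

$$I\le6+\int_0^\infty g(u)\,du,\qquad g(u):=\frac{\mathbb E[Y\,\mathbf 1\{\beta\ge u/4+\log\bar N\}]}{h(u)}.$$

*Step 3: two estimates.* The identity $Y=\min\{1,e^uY\}\cdot\max\{Y,e^{-u}\}$ gives, for every $y>0$,

$$\frac{\mathbb E[Y\,\mathbf 1\{Y\le y\}]}{h(u)}\le\max\{y,e^{-u}\}.\tag{2}$$

For every $t\ge0$ we also have

$$\int_t^\infty\frac{\mathbb E[Y\,\mathbf 1\{\beta\ge u/4,\ Y\ge e^{-t}\}]}{h(u)}\,du\le\frac{\mathbb E[4\beta Y\,\mathbf 1\{Y\ge e^{-t}\}]}{h(t)}\le4.\tag{3}$$

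The first step uses the monotonicity of $h$. The second uses $\beta Y\le1$ and $h(t)\ge\Pr[Y\ge e^{-t}]$.

*Step 4: summing over scales.* Put $t_0=1+\log\bar N$ and $t_{j+1}=e^{t_j}$.

- **The initial interval.** The event in the definition of $g$ forces $Y\le1/t_0$. So (2) gives $\int_0^{t_0}g\le2$.
- **The interval $[t_j,t_{j+1}]$.** By (2), the event $Y<e^{-t_j}$ contributes at most $t_{j+1}e^{-t_j}=1$. By (3), its complement contributes at most $4$.
- **The tail for $B<\infty$.** Here $Y\ge1/R$ always, so (3) gives $\int_{\log R}^\infty g\le4$.
- **The tail for $B=\infty$.** Put $s=\log(1+1/\tau)$. Then $Y\ge e^{-s}$ always, so (3) gives $\int_s^\infty g\le4$. If $\log n\le u\le s$, then $\tau\le1$ and $h(u)\ge e^{u-s}\ge\tau e^u/2$. Since $\mu\le n\tau$, we get $g(u)\le2ne^{-u}$ there. Thus $\int_{\log R}^\infty g\le6$.

Finally, $\log^*t_j=j+\log^*t_0\ge j+\log^*N-1$. So $t_j\ge\log R$ for some $j=O(K)$, and $I=O(K)$. ∎

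## E Exact Simulation of the Fixed Point

### E.1 Cheap Rates

**Definition E.1.** A nonnegative quantity $\lambda=\lambda(b)=O(1)$ is *cheap* if one procedure, for every $b$, generates an exact $\mathrm{Poisson}(\lambda)$ variable with $O(K)$ expected sample queries.

We apply the next two lemmas only an absolute constant number of times, so the hidden constants remain absolute.

**Lemma E.2.** *Cheap rates have the following properties.*

- *Part 1. $\mu$ is cheap. Sums and nonnegative constant multiples of cheap rates are cheap. If $\lambda$ is cheap and $s\ge0$ is given, $\mathrm{Poisson}(\lambda s)$ costs $O(K(1+s))$ queries.*
- *Part 2 (Race). Given $O(1)$ cheap rates $\lambda_j$ with sum $\lambda>0$, we can draw $j$ with probability $\lambda_j/\lambda$ at cost $O(K/\lambda)$.*
- *Part 3 (Subtraction). Suppose $\lambda>0$ and $\lambda'$ are cheap, and $\lambda'\le(1-\eta)\lambda$ for all $b$, where $\eta>0$ is an absolute constant. Then $\lambda-\lambda'$ is cheap.*

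*Proof.* **Part 1.** For $\mu$, make $\mathrm{Poisson}(1)$ queries and count each with probability $Y$. The other claims follow by superposition and thinning.

**Part 2.** In each round, generate $\mathrm{Poisson}(\lambda_j)$ points with label $j$, for every $j$. In the first nonempty round, choose one point uniformly. The expected number of rounds is $1/(1-e^{-\lambda})=O(1/\lambda)$. If the points carry independent marks, the chosen point carries a mark with the law belonging to its label.

**Part 3.** A race gives a $q$-coin with $q=\lambda'/(\lambda+\lambda')$, and $2q\le1-\eta/2$. By Lemma A.3, a $2q$-coin costs $O(K/(\lambda+\lambda'))$. Generate $\mathrm{Poisson}(\lambda+\lambda')$ points and delete each with probability $2q$. The number of survivors is $\mathrm{Poisson}(\lambda-\lambda')$, and the expected cost is $O(K)$. ∎

**Lemma E.3.** *Let $\lambda$ be cheap, with $\lambda\ge\mu/3$ for all $b$.*

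- *Part 1. Given a fresh length $X$, an $e^{-\lambda X}$-coin can be tossed with $O(K)$ queries on average over $X$.*
- *Part 2. $\Phi(\lambda)$ is cheap.*

*Proof.* **Part 1.** The rate $\lambda-\mu/4$ is cheap by subtraction. Run $\mathrm{Test}(X/4)$, and return tails if it does. Otherwise generate $\mathrm{Poisson}((\lambda-\mu/4)X)$, and return heads exactly when this variable is zero. The probability of heads is $e^{-\lambda X}$.

The first stage costs $O(K)$ by Lemma D.1. The second costs

$$O(K)\cdot\mathbb E[(1+X)e^{-\mu X/4}]\le O(K)\cdot(1+|\Phi'(\mu/4)|)=O(K),$$

by (1) and Part 2 of Lemma C.1.

**Part 2.** Draw $\mathrm{Poisson}(1)$ fresh lengths, toss the coin for each, and count the heads. ∎

### E.2 The Fixed Point Is Cheap

**Lemma E.4.** *The rate $\pi$ is cheap.*

*Proof.* *Step 1: a narrow interval.* Define

$$\lambda_0=\mu/2,\qquad\lambda_{t+1}=\tfrac23\lambda_t+\tfrac13\Phi(\lambda_t).$$

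By Lemma C.1, $\lambda_0\le\pi$, and the update map has derivative in $[0,2/3]$ on $[\mu/2,\infty)$. So the iterates are nondecreasing and $0\le\pi-\lambda_t\le(2/3)^t\pi$. In particular, $\lambda_{20}\in[0.9996\pi,\pi]$. By Lemmas E.2 and E.3, $\lambda_{20}$ is cheap.

Put

$$\lambda_-=0.99\lambda_{20},\qquad\lambda_+=1.01\lambda_{20},\qquad\rho=\lambda_+-\lambda_-=0.02\lambda_{20}.$$

All three are cheap, and $\lambda_-\ge0.98\pi\ge\mu/3$. Both $\pi-\lambda_-$ and $\lambda_+-\pi$ lie in $[0.0095\pi,0.0105\pi]$. Part 3 of Lemma C.1 gives $|\Phi(\lambda_\pm)-\pi|\le0.00875\pi$. Therefore

$$r_0:=\lambda_+-\Phi(\lambda_-)\qquad\text{and}\qquad r_1:=\Phi(\lambda_+)-\lambda_-$$

are both at least $0.0007\pi$. They are cheap by Lemma E.3 and subtraction.

*Step 2: a marked process.* Draw $\mathrm{Poisson}(1)$ fresh lengths. For each length $X$, toss an $e^{-\lambda_-X}$-coin. On heads, generate $J\sim\mathrm{Poisson}(\rho X)$, and emit a point with mark $J$ if $J\ge1$.

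The number of emitted points is Poisson with mean

$$r_2:=\mathbb E[e^{-\lambda_-X}(1-e^{-\rho X})]=\Phi(\lambda_-)-\Phi(\lambda_+).$$

The cost is $O(K)$, because $\mathbb E[Xe^{-\lambda_-X}]\le5/6$. Note that $r_0+r_1+r_2=\rho$.

*Step 3: the recursion.* The procedure $\mathrm{Bit}$ runs a race among $r_0$, $r_1$ and $r_2$.

- If $r_0$ wins, it returns $0$.
- If $r_1$ wins, it returns $1$.
- If $r_2$ wins with mark $J$, it makes $J$ independent recursive calls, and returns $1$ exactly when all of them return $0$.

The calls form a Galton–Watson tree with mean offspring

$$\rho^{-1}\,\mathbb E[e^{-\lambda_-X}\rho X]=|\Phi'(\lambda_-)|\le5/6 .$$

So the tree is almost surely finite and has at most $6$ nodes in expectation. Hence $\mathrm{Bit}$ costs $O(K/\rho)$.

Let $y$ be the probability that it returns $1$. Conditioning on the race at the root gives

$$\rho y=r_1+\mathbb E\big[e^{-\lambda_-X}(e^{-\rho yX}-e^{-\rho X})\big]=\Phi(\lambda_-+\rho y)-\lambda_- .$$

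Thus $\lambda_-+\rho y$ is a fixed point of $\Phi$, and so equals $\pi$.

Thinning $\mathrm{Poisson}(\rho)$ points by independent calls to $\mathrm{Bit}$ shows that $\rho y$ is cheap. Adding $\lambda_-$ completes the proof. ∎

## F Lower Bound

Throughout this section, $N\ge1$ and $B=\infty$.

### F.1 Hard Instances

**Definition F.1.** Fix an integer $k\ge1$, and put $w_j=16^{-k(k+1-j)}$ for $j\in[k]$. Choose

$$\beta_1\in[100N/w_1,\ 200N/w_1),\qquad\beta_{j+1}\in[e^{4\beta_j},\ 2e^{4\beta_j})\quad(j\in[k]),$$

so that each $a_j:=\tau\beta_j$ is an integer power of two. Let $\delta_j$ be the power of two in $(e^{-\beta_j}/64,\ e^{-\beta_j}/32]$. Put $\Lambda=\beta_{k+1}$, and assume $M\ge\Lambda^{10}$.

A response has *type* $j$ if its probability is $a_j$, and type $0$ if its probability is zero. We define $k+1$ instances by the total mass of each type.

- In $b^{(0)}$, each type $l\in[k]$ has mass $w_l$.
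- In $b^{(j)}$, for $j\in[k]$, types $1,\dots,j-1$ are absent and type $j$ has mass $\delta_jw_j$. Each type $l$ with $j<l\le k$ has mass $w_l$.
- In every instance, type $k+1$ takes the remaining mass.

To see that these instances exist, note that

$$\delta_kw_1\ge e^{-\beta_k}/\beta_k\ge\Lambda^{-1/2},\qquad 1/n\le a_l\le a_{k+1}=N\Lambda/n\le\Lambda^{-8}.\tag{4}$$

Every prescribed mass is an integer multiple of the power of two $\delta_kw_1$, and hence of every $a_l$. At most $1/a_1\le n$ responses are needed.

**Lemma F.2.** *Let $j\in[k]$.*

- *Part 1. For $b^{(0)}$, the distribution $p_\gamma$ gives type $j$ mass at least $\frac34w_j$.*
- *Part 2. For $b^{(j)}$, it gives type $j$ mass at most $\delta_jw_j/16$.*

*Proof.* Write $v=\pi/N$ for the instance in question.

**Part 1.** Lemma C.1 gives

$$v\ge\frac{\mu}{2N}\ge\frac{w_1}{2N(1+\beta_1)}\ge\beta_1^{-2}.$$

So a response of type $j$ is replaced with probability $D_{\beta_j}(v)\le\log(1+\beta_j^3)/\beta_j\le1/4$, since $\beta_j\ge1600$.

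**Part 2.** By $N\ge1$ and Part 3 of Fact A.1,

$$v\le\mathbb E[D_\beta(v)]\le\delta_j+(\beta_{j+1}v)^{-1/2}.$$

Since $\beta_{j+1}\ge e^{4\beta_j}\ge\delta_j^{-3}$, this forces $v\le2\delta_j$. For a response $i$ of type $j$, Lemma B.1 and Part 1 of Fact A.1 now give

$$(p_\gamma)_i\le\tau ve^{\beta_j}\le\tau/16\le b_i/16 .$$

Summing over type $j$ proves the claim. ∎

### F.2 Each Type Costs a Constant

**Lemma F.3.** *Under the assumptions of Definition F.1, $\mathsf Q(n,\gamma,\epsilon)\ge k/5-1$.*

*Proof.* Call a response *revealed* once a query has returned its probability. At the price of one extra query, we may assume that a sampler always outputs a revealed response. We may also assume that it never evaluates a revealed response.

Suppose, for a contradiction, that such a sampler makes at most $k/5$ expected queries on every input. Abort it if it attempts more than $T=16k/w_1\le\Lambda$ queries. By Markov's inequality, this happens with probability at most $w_1/80$.

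*Step 1: ideal experiments.* Run the sampler on a uniformly random relabeling of an instance. We compare this with the following ideal experiment.

- A sample query returns a uniform unrevealed label. Its type is drawn independently according to the masses of the types.
- An evaluation query returns a type drawn independently according to the fractions of $[n]$ that the types occupy.

In the real experiment, given a transcript with $t$ revealed responses, the remaining types are arranged uniformly on the unrevealed labels. So the laws of the next answer differ by at most $ta_{k+1}$ for a sample query, and by at most $t/n\le ta_{k+1}$ for an evaluation query. By (4), the laws of the full runs differ by at most $T^2a_{k+1}\le\Lambda^{-6}$.

Let $P_j$ be the ideal law for $b^{(j)}$, and let $E_j$ be the event that the output has type $j$. Lemma F.2, together with (4) and $\epsilon\le\Lambda^{-10}$, gives

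$$P_0(E_j)\ge w_j/2,\qquad P_j(E_j)\le\delta_jw_j/8 .\tag{5}$$

The expected number of queries under $P_0$ is at most $k/5+T\Lambda^{-6}<k/4$.

Under $P_0$, a query of either kind returns type $l\in[k]$ with probability at most $w_l$. For evaluation queries, this holds because $na_l\ge1$.

*Step 2: a second witness is needed.* Say that a transcript is in *state $j$* if it contains exactly one response of type $j$ and none of types $1,\dots,j-1$. Let $s_j$ be the expected number of queries made from state $j$ under $P_0$.

On $E_j$, at least one of the following three events occurs.

1. **The run ends in state $j$.** Compare the probabilities of such a run under $P_j$ and $P_0$. The one answer of type $j$ contributes the ratio $\delta_j$. Every other answer has type $0$ or type above $j$, and contributes a ratio of at least $1$. For type $0$, this is because moving mass to type $k+1$ shrinks the support. So by (5), the $P_0$-probability of this event together with $E_j$ is at most $P_j(E_j)/\delta_j\le w_j/8$.
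2. **Some type in $\{1,\dots,j-1\}$ is revealed.** This has probability at most $\frac k4\sum_{l<j}w_l\le\frac k4\cdot\frac{2w_j}{16^k}\le w_j/8$.
3. **A query made from state $j$ returns type $j$.** This has probability at most $w_js_j$.

Comparing with (5) gives $w_j/2\le w_j/4+w_js_j$, so $s_j\ge1/4$.

The $k$ states are mutually exclusive. So the expected number of queries under $P_0$ is at least $k/4$, which contradicts Step 1. ∎

## G Main Result

**Algorithm 1** (Prediction-time sampler).

1. If $N\le\epsilon^2$, return one sample from $b$.
2. Set $B=\infty$ if $1/\epsilon\ge n$. Otherwise set $B=8\max\{N,1\}/\epsilon^3$.
3. Draw $(i,b_i)$, and generate its length $X$ by Lemma A.2.
4. Toss an $e^{-\pi X}$-coin by Lemmas E.3 and E.4.
5. On heads, return a uniform element of $[n]$. On tails, return $i$.

**Theorem G.1** (Restatement of Theorem 7.1). *Algorithm 1 is an $\epsilon$-sampler with $O(1+(\log^*M-\log^*N)_+)$ expected sample queries. If $N\ge1$, every $\epsilon$-sampler needs at least $c\,(\log^*M-\log^*N)-C$ expected queries in the worst case.*

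*Proof.* **Upper bound.** If the algorithm stops in line 1, it is correct by Part 3 of Lemma B.1. Otherwise $N>\epsilon^2$, so $B\ge1/N$.

By Lemmas C.1 and E.4, $\pi$ is cheap and at least $\mu/2$. So Lemma E.3 implements line 4 with $O(K)$ expected queries.

Given $i$, the probability of heads is $D_\beta(\pi/N)$, so the output has law $q_B$. By Lemma B.1, this law equals $p_\gamma$ when $B=\infty$, and is within $\epsilon$ of $p_\gamma$ otherwise.

If $B=\infty$, then $R=n=M$. If $B<\infty$, then $M=1/\epsilon$ and $\log^*R\le\max\{\log^*N,\log^*M\}+O(1)$. In both cases $K=O(1+(\log^*M-\log^*N)_+)$.

**Lower bound.** In Definition F.1 we have

$$\beta_1\le200N\cdot16^{k^2},\qquad\beta_{j+1}\le\exp(\exp(\beta_j)),\qquad\Lambda^{10}\le e^\Lambda.$$

So $\log^*(\Lambda^{10})\le\log^*N+C_1k$ for an absolute constant $C_1$.

Take the largest $k\ge1$ with $\log^*N+C_1k<\log^*M$. If there is no such $k$, the claim is trivial for a suitable $C$. Otherwise $M\ge\Lambda^{10}$, and Lemma F.3 gives the bound. ∎
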